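# Beating Explicit Enumeration in LTL Parameter Synthesis of Two-Clock Timed Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** For timed automata with bounded integer parameters, LTL parameter synthesis can be solved by checking each valuation separately. Symbolic methods were introduced to avoid this, and the evidence for their advantage has been experimental. We give a deterministic algorithm that is faster in the worst case when the automaton has two clocks. Suppose that the $m\ge1$ parameters and all constants are bounded by $N$, and that parameter coefficients are written in unary. Our algorithm takes time $N^{m+3/4}$, against $N^{m+1}$ for enumeration, up to factors polynomial in $\log N$ and the automaton and exponential in the formula.

We also bound what any method can gain, assuming that satisfiability of branching programs cannot be decided exponentially faster than by exhaustive search. Under this assumption, a single valuation of a two-clock automaton already requires time $N^{1-o(1)}$. For $k\ge2$ clocks, the exponent $m+k-1$ of enumeration cannot be lowered by more than $1/2$. If one further clock, compared only with 0 and 1, is allowed, it cannot be lowered at all.

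## 1 Introduction

Model checking decides whether every behaviour of a system meets a specification, commonly written in Linear Temporal Logic (LTL). For real-time systems the standard model is the timed automaton [3], a finite automaton whose edges test and reset real-valued clocks.

The delays and deadlines of a system are often unknown while it is being designed. They are then treated as parameters, and the task is to compute the values for which the specification holds. If the parameters are bounded integers, one can call a model checker once per valuation. Symbolic synthesis rests on the expectation that these calls repeat much of their work. We ask whether the repeated work can be saved on every instance.

**Related Work.** Without bounds on the parameters, even reachability is undecidable [4]. Tan and Wang [21] recently proved this for two clocks and two parameters. Jovanović, Lime and Roux [16] proposed bounded integer parameters. They gave symbolic algorithms for reachability and unavoidability, and showed that the existence of a suitable valuation is PSPACE-complete.

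Our starting point is the work of Bezděk, Beneš, Barnat and Černá [8], who gave a symbolic algorithm for LTL and compared it with explicit enumeration. Their algorithm was slower on the small instances of a case study and faster on the large ones. Later work improved the search for accepting cycles [5, 19] and extended the results to non-integer valuations [6]. To our knowledge, no synthesis algorithm for two or more clocks has been shown to beat enumeration by a polynomial factor in the worst case. PSPACE-completeness does not settle the matter, since it holds already for two clocks and no parameters [13].

We use the correspondence between clocks and bounded counters of Haase, Ouaknine and Worrell [15], which was extended to parameters in [11, 14]. Computing sets of counter effects by polynomial multiplication is familiar from subset sum [10, 17] and from counters without bounds [20]. Our lower bounds adapt the subset sum reduction of Abboud, Bringmann, Hermelin and Shabtay [1].

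**Contribution.** Let $m\ge1$ be the number of parameters and let $N$ bound the parameters and constants. Parameter coefficients are written in unary. Our main result is an unconditional $\tilde O(N^{m+3/4})$ algorithm for LTL synthesis on dense-time automata with two clocks (Theorem 4.5). It rests on a structural fact about bounded counters. Outside a small, computable set of valuations, an accepting run can be rerouted so that it consists of pieces that remain valid for a whole block of neighbouring valuations.

We complement the algorithm with conditional lower bounds. The table gives the exponents of $N$. A small clock is one that is compared only with constants written in unary.

| Clocks | Enumeration | Best upper bound here | Conditional lower bound |
|---|---|---|---|
| $2$ | $m+1$ | $m+3/4$ | $m+1/2$ |
| $k\ge3$ | $m+k-1$ | $m+k-1$ | $m+k-3/2$ |
| $k\ge1$ and one small clock | $m+k-1$ | $m+k-1$ | $m+k-1$ |

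The lower bounds assume Hypothesis 5.2 on branching programs. They do not use the Exponential Time Hypothesis or its strong form for fixed clause width, whose refutations were announced in 2026 (see [18]).

**Outline.** Section 2 states the problem. Section 3 passes from clocks to a counter and presents the rerouting theorem. Section 4 gives the algorithm, Section 5 compares it with enumeration, and Section 6 concludes. The longer proofs are in the appendices.

## 2 Preliminaries and Problem Statement

An *affine expression* over parameters $p_1,\dots,p_m$ has the form $z_0+z_1p_1+\dots+z_mp_m$ with integers $z_i$. We call $z_0$ its constant and the other $z_i$ its coefficients. A *guard* is a conjunction of comparisons $x\bowtie e$, where $x$ is a clock, $e$ is an affine expression and ${\bowtie}\in\{<,\le,=,\ge,>\}$.

**Definition 2.1 (PTA).** A *parametric timed automaton* $\mathcal A$ has finitely many locations, one of them initial. Each location carries a set of atomic propositions and a guard called its invariant. Each edge joins two locations and carries a guard and a set of clocks to reset.

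Fix an integer valuation $v$ of the parameters. A *run* starts in the initial location with all clocks at zero and alternates forever between delays and edges. A delay adds the same non-negative real number to all clocks. An edge requires its guard and performs its resets. The current invariant must hold after each step.

A run is *non-Zeno* if its delays have infinite sum. We write $(\mathcal A,v)\models\varphi$ if the sequence of locations of every non-Zeno run satisfies the LTL formula $\varphi$.

**Problem Formulation.** The input to the *bounded integer synthesis problem* [8] consists of $\mathcal A$, $\varphi$ and integer bounds $0\le lb(p_i)\le ub(p_i)$. The output is the list of all integer valuations $v$ within these bounds such that $(\mathcal A,v)\models\varphi$.

Constants and bounds are written in binary, and $N\ge2$ bounds their absolute values. Coefficients are written in unary. The numbers of clocks and parameters are fixed. We put $n=|\mathcal A|\cdot2^{|\varphi|}$ and write
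$$\tilde O(T)=T\cdot(n\log N)^{O(1)}.$$
Time is measured on a random access machine.

## 3 Symbolic Semantics

Our algorithm treats one parameter $p$ symbolically and enumerates the others.

### 3.1 Parametric Counter Systems

**Definition 3.1 (PCS).** A *parametric counter system* of size $n$ and magnitude $N$ consists of

- a *range*, which is an interval of integers in $[0,N]$;
- at most $n$ states $q$, each with an affine *capacity* $H_q(p)$ that lies in $[0,N]$ throughout the range and has a coefficient in $[-n,n]$;
- an initial state $q_0$ of capacity 0;
- at most $n$ transitions $(q,a+bp,q')$ with $a\in\mathbb Z$ and $b\in\{-1,0,1\}$, some of which are accepting.

A *word* is a sequence of consecutive transitions. A *cycle* is a finite word that ends in the state where it starts. The *effect* $\lambda(p)$ of a finite word $\lambda$ is the sum of its labels, and its *slope* is the coefficient of $p$ in the effect. The *spread* of a word is the supremum of the differences between slopes of its finite prefixes, including the empty prefix.

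Fix $p$. The *depth* of a pair $(q,x)$ with $x\in\mathbb Z$ is $1+\min(x,H_q(p)-x)$. Pairs of positive depth are *configurations*. Following a word from a pair produces a sequence of pairs, which is a *path* if all of them are configurations. The *inner* positions are those other than the first and the last. An infinite path is *accepting* if it takes infinitely many accepting transitions. A *run* is an infinite path from $(q_0,0)$.

**Theorem 3.2.** *Let $\mathcal A$ have two clocks and one parameter $p$. In time $\tilde O(1)$ one can partition $[lb(p),ub(p)]$ into intervals and construct, for each interval, a PCS with that range, size $\tilde O(1)$ and magnitude $\tilde O(N)$. This PCS has an accepting run under $p$ if and only if $(\mathcal A,p)\not\models\varphi$.*

The proof is in Appendix A. When we discuss a PCS, $n$ and $N$ denote its size and magnitude. This does not change the meaning of $\tilde O$.

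Slopes measure how sensitive a path is to the parameter. Suppose that all prefixes of a word have slopes in $[-B,B]$. Follow it from $(q,x)$ under $p$ and from $(q,y)$ under $p_0$. At each position the two depths differ by at most
$$|x-y|+(B+n)\,|p-p_0|. \tag{1}$$
A path of large depth and small spread is therefore shared by many valuations. The difficulty is that spread can grow without bound.

**Example 3.3.** Take a state of capacity $N$ with two loops of effects $p-a$ and $p-b$, where $0<b-a\ll N$. For $p>b$, a path of these loops has spread at most $N/(p-b)$. For $a<p<b$, the loops can be interleaved forever in the middle of the counter range, with infinite spread. In that case, however, the same loops can carry the counter towards zero and back. Such a detour reaches a small counter value quickly unless the ratio of the two effects is extreme or close to a simple fraction.

### 3.2 Runs of Bounded Spread

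Every PCS behaves in this way. By increasing $N$ by a constant factor, assume that $N=K^4$, where $K\ge128$ is a power of two. A *level* is a power of two $R$ with $128\le R\le K$. At level $R$ we put
$$s=RK^3,\qquad B=5000\,nRK.$$

**Definition 3.4 (Excursion).** A configuration is *shallow* if its depth is at most $s$, and *deep* otherwise. An *excursion* is a non-empty, finite or infinite path whose inner configurations are deep and whose first configuration, and last if there is one, are shallow.

Every run splits uniquely into excursions.

**Theorem 3.5 (Rerouting).** *For every PCS and level $R$ one can compute, in time $\tilde O(K^7)$, a family of $\tilde O(K^2/R)$ real intervals of total length $\tilde O(K^4/R)$ with the following property. Let $p$ be in the range and outside these intervals. If there is an accepting run under $p$, then there is one in which every excursion has spread at most $B$. For $R=K$ the family is empty.*

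We call these intervals *resonant*. The proof is in Appendix B.

## 4 Parameter Synthesis Algorithm

Put $\delta=\lfloor K^2/(50000n)\rfloor$. If $\delta=0$, then $N=\tilde O(1)$ and a search of each configuration graph suffices. Otherwise we cut the range into *blocks* of $\delta$ consecutive valuations, the last possibly shorter. At every level,
$$(B+n)\delta\le s/8. \tag{2}$$
We compute the excursions once per block. What remains for each valuation is a system with few configurations but many transitions.

**Definition 4.1 (Sumset system).** A *sumset system* has finitely many states $z$, each with an integer interval as its domain. The domain of the initial state is a single point. For states $z,z'$ and a flag $f\in\{0,1\}$, it has a set $S(z,z',f)\subseteq\mathbb Z$. A step leads from $(z,x)$ to $(z',x+d)$ if $d\in S(z,z',f)$ and both values lie in their domains. The step is accepting if $f=1$.

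Fix a level and a block with least element $p_0$. A *cell* is a pair $z=(q,y)$, where $y$ is a multiple of $s/8$, whose depth under $p_0$ lies in $[-s,2s]$. There are $O(n)$ cells. Under a valuation $p$, the cell contains the configurations $(q,x)$ with $y\le x<y+s/8$.

A non-empty word from $q$ is *safe* for $z$ if

- all its prefixes have slopes in $[-B,B]$, and
- followed from $(q,y)$ under $p_0$, it has depth at least $s/2$ at every inner position.

A cell is *winning* if it has an infinite safe word with infinitely many accepting transitions. The *flag* of a finite word is 1 if it contains an accepting transition, and 0 otherwise.

For cells $z=(q,y)$ and $z'=(q',y')$, consider the finite safe words for $z$ that end in $q'$ and have flag $f$. Record for each the pair $(d,b)$ of its effect under $p_0$ and its slope. Let $Z(z,z',f)$ be the set of these pairs that satisfy $|y+d-y'|\le s$.

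For $p=p_0+u$ in the block, the sumset system $\mathcal S_p$ has the non-empty cells as states and their counter values as domains. Its initial state is $(q_0,0)$, and
$$S(z,z',f)=\{\,d+bu:(d,b)\in Z(z,z',f)\,\}.$$
In addition, we put $0$ into $S(z,z,1)$ for every winning cell $z$.

**Lemma 4.2.** *The sets $Z(z,z',f)$ and the winning cells are computable in time $\tilde O(NB)$. If $p$ lies in the block and in no resonant interval of the chosen level, then $\mathcal S_p$ has an accepting run if and only if the PCS has one under $p$.*

A set $Z(z,z',f)$ may have about $sB$ elements, so we cannot afford to read it once per valuation. We evaluate it at all offsets together.

**Lemma 4.3.** *Let $Z\subseteq J\times[-B,B]$ be a set of integer pairs, where $J$ is an interval of length $O(s)$ and $B\delta\le s$. All the sets $Z_u=\{d+bu:(d,b)\in Z\}$ with $0\le u<\delta$ are computable in total time $\tilde O(s(B+\delta))$.*

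The configuration graph of $\mathcal S_p$ may have about $s^2$ edges. It can nevertheless be solved in nearly linear time.

**Lemma 4.4.** *Consider a sumset system with $r$ states whose domains and displacement sets have $O(s)$ elements. The existence of an accepting run is decidable in time $s\,(r\log s)^{O(1)}$.*

The three lemmas are proved in Appendix C. Algorithm 1 combines them.

**Algorithm 1 (Block synthesis).**

1. For every level, compute the resonant intervals (Theorem 3.5).
2. For every block $P$:
   1. Choose the least level whose resonant intervals contain no element of $P$.
   2. Compute the sets $Z(z,z',f)$ and the winning cells (Lemma 4.2).
   3. Construct $\mathcal S_p$ for all $p\in P$ (Lemma 4.3).
   4. Output each $p\in P$ for which $\mathcal S_p$ has no accepting run (Lemma 4.4).

**Theorem 4.5.** *For PTA with two clocks, $m\ge1$ parameters and coefficients in unary, the bounded integer synthesis problem for LTL is solvable in deterministic time $\tilde O(N^{m+3/4})$.*

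*Proof.* Enumerate the values of $m-1$ parameters. Each choice leaves a one-parameter PTA with constants of absolute value $\tilde O(N)$. Apply Theorem 3.2 to it and run Algorithm 1 on each resulting PCS.

Every block receives a level, since level $K$ has no resonant intervals. The output is correct by Lemma 4.2.

Step 1 takes time $\tilde O(K^7)$. Since $B=\tilde O(K^2)$, a block of level $R$ costs
$$\tilde O\big(NB+s(B+\delta)+\delta s\big)=\tilde O(RK^5).$$
There are $\tilde O(K^2)$ blocks in total, which bounds the number of level 128. A block of level $R>128$ meets a resonant interval of level $R/2$. An interval of length $\ell$ meets at most $\ell/\delta+2$ blocks, so there are $\tilde O(K^2/R)$ blocks of level $R$. Each of the $O(\log N)$ levels thus costs $\tilde O(K^7)=\tilde O(N^{7/4})$. ∎

## 5 Comparison with Explicit Enumeration

A direct search of the region graph takes time $\tilde O(N^k)$ per valuation for $k$ clocks. For a fair comparison we first give enumeration a better model checker. Recall that a clock is *small* if it is compared only with parameter-free constants written in unary.

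**Theorem 5.1.** *For PTA with $k\ge1$ clocks and a fixed number of additional small clocks, one valuation can be checked in time $\tilde O(N^{k-1})$. Explicit enumeration therefore takes time $\tilde O(N^{m+k-1})$.*

The proof is in Appendix D.

A *branching program* is a directed acyclic graph with a start node and accepting and rejecting sinks. Every other node tests a Boolean variable and has one successor for each outcome. The program is satisfiable if some assignment leads to an accepting sink.

**Hypothesis 5.2.** There is no $\varepsilon>0$ for which satisfiability of branching programs with $\nu$ variables and $L$ nodes is decidable in time $2^{(1-\varepsilon)\nu}L^{O(1)}$.

Hypotheses of this kind were introduced in [2]. A CNF formula translates into a branching program of linear size. Hypothesis 5.2 thus follows from the corresponding hypothesis for CNF formulas of unbounded width [12], which is reported in [18, Sect. 1.2] to remain open.

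**Theorem 5.3.** *Assume Hypothesis 5.2 and let $\varepsilon>0$. In each of the following cases, whether all valuations within the bounds satisfy $\mathbf G\,\neg\mathit{bad}$ cannot be decided in time $\tilde O(N^{e-\varepsilon})$:*

- *(a) $k\ge2$ clocks, no parameters, and $e=k-1$;*
- *(b) $k\ge2$ clocks, $m\ge1$ parameters, and $e=m+k-3/2$;*
- *(c) $k\ge1$ clocks and one additional clock compared only with 0 and 1, $m\ge1$ parameters, and $e=m+k-1$.*

The proof is in Appendix E.

Under the hypothesis, part (a) shows that the model checker of Theorem 5.1 has the optimal exponent. The average cost $\tilde O(N^{3/4})$ per valuation in Theorem 4.5 is then below the worst-case cost of a single valuation. Part (b) limits the gain over enumeration to a factor of about $\sqrt N$, however many parameters there are. Part (c) shows that Theorem 4.5 does not extend to automata with a third clock that is small.

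## 6 Conclusion and Future Work

For two clocks, symbolic LTL synthesis beats explicit enumeration by a polynomial factor in the worst case. Under Hypothesis 5.2, the exponent can drop by at most $1/2$ for any number $k\ge2$ of clocks, and enumeration has the optimal exponent once a small clock is added.

The exact exponent for two clocks remains open between $m+1/2$ and $m+3/4$. For three or more clocks we have not obtained a speed-up. The algorithm has not been implemented, and the polynomial factors hidden by $\tilde O$ are large. It would be useful to learn whether rerouting can also prune the searches of zone-based tools.

## A Proof of Theorem 3.2

As in [11, 15], the counter stores the difference of the two clocks.

**Bounded clocks.** Form the product of $\mathcal A$ with a Büchi automaton of size $2^{O(|\varphi|)}$ for $\neg\varphi$ [22]. Call an edge accepting if it enters an accepting location. Remove the invariants by adding to each guard the source invariant and the target invariant, the latter with reset clocks replaced by 0.

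Let $M=\tilde O(N)$ be a positive integer exceeding every bound in a guard under every allowed valuation. For each clock, add a bit to the locations. Add non-accepting edges that reset the clock when it equals $M$ and set its bit. An original reset clears the bit. While the bit is set, original guards treat the clock as having value $M$. Finally, let every guard require all clocks to be at most $M$. These changes preserve the existence of a non-Zeno accepting run.

**Zeno runs.** A non-Zeno run now resets each clock from a positive value infinitely often. Conversely, a Zeno run with this property can be made non-Zeno, by the progress argument of [3].

Indeed, from some point on, all its clock values are below $1/2$. Cut the rest of the run into pieces that each contain a positive delay and a reset of every clock. Rescale the delays of each piece to have sum $1/4$. Clock values stay below 1 and are zero exactly when they were before. All guards still hold, since their bounds are integers.

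The property is a generalised Büchi condition on edges, once each edge is split according to which clocks are positive. We merge it with the acceptance condition in the usual way. It remains to decide whether there is any accepting run.

**A real counter.** Split the range of $p$ into $\tilde O(1)$ intervals on each of which the order of $0$, $M$ and all guard bounds, including equalities, is constant. Fix one interval. The bounds cut $[0,M]$ into points and open intervals, which we call *segments*.

Take states $(l,X,Y)$, where $l$ is a location and $X,Y$ are segments for the clocks $x,y$. The counter $\xi=x-y$ has the real domain $X-Y$. There are two kinds of steps.

- A delay step leads to any $(l,X',Y')$ with $X\le X'$ and $Y\le Y'$, and keeps $\xi$.
- An edge whose guard holds on $X\times Y$ changes the location and replaces the segments of reset clocks by $\{0\}$. It adds to $\xi$ any element of $\{0\}$, $Y$, $-X$ or $Y-X$, according as it resets nothing, $y$, $x$ or both. It is accepting if the edge is.

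Each step must end in the domain of its target. Every accepting timed run gives an accepting path of this system.

Conversely, cut an accepting path into maximal groups of steps that neither reset a clock nor change $(X,Y)$. For each group choose one point of $X\times Y$ with $x-y=\xi$. If the group is followed by a reset of exactly one clock, choose the point that yields the next counter value. This point lies in $X\times Y$ by the constraints on the added element and on the target domain.

In the first group and after any reset, one segment is $\{0\}$. The point is then unique, so the choices agree. A delay step that changes $(X,Y)$ leads to a later point on the same diagonal. The chosen points therefore form an accepting timed run.

**An integer counter.** Every domain and every set of added values is an integer point or an open interval with integer ends. Hence two counter values are bisimilar if they have the same integer part and are both integers or both non-integers. Store the latter information as a bit in the state, and keep $\lfloor\xi\rfloor$ as the counter.

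Adding a point preserves the bit. Adding an element of $(f_1,f_2)$ changes the integer part by any integer in the following interval.

| | to an integer | to a non-integer |
|---|---|---|
| from an integer | $[f_1+1,f_2-1]$ | $[f_1,f_2-1]$ |
| from a non-integer | $[f_1+1,f_2]$ | $[f_1,f_2]$ |

All domains and updates are now integer intervals with ends affine in $p$. Split the range further so that the binary length of the cardinality of each is constant, and delete the empty ones. An update by $[f,f+g]$ with $2^h\le g+1<2^{h+1}$ is then a chain of choices, because
$$[f,f+g]=f+\{0,\,g+1-2^h\}+\{0,1\}+\{0,2\}+\dots+\{0,2^{h-1}\}.$$
Give the intermediate states a constant domain of length $\tilde O(N)$, wide enough never to block.

Translate each domain so that it starts at 0. Finally, split each update into updates of slope $0$ or $\pm1$, using more such intermediate states. The result is the required PCS. ∎

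## B Proof of Theorem 3.5

For $R=K$ no configuration is deep, so every excursion is a single step. Let $R<K$, and put
$$\Phi=24nNR,\qquad C=2\lfloor\log_2(2nN)\rfloor+2.$$
Note that $\Phi/s=24nK$.

### B.1 Cycles of small effect

**Lemma B.1.** *Let $b_0,\dots,b_t$ be integers with $|b_{i+1}-b_i|\le1$. Suppose that the positions are coloured with $\kappa\le2nN$ colours and that the sequence takes at least $12\kappa$ values. Then there are positions $i<j$ of the same colour with $b_i\ne b_j$ and*
$$\max_{i\le h\le j}b_h-\min_{i\le h\le j}b_h\le C\,|b_j-b_i|.$$

*Proof.* Suppose not. In any contiguous part taking $v$ values, the values at two positions of the same colour then differ by less than $v/C$.

Let $v'=\lfloor\theta v\rfloor$ with $\theta=(1-1/C)/2$. If $v'\ge1$, the part contains one contiguous part that takes exactly its lowest $v'$ values and another that takes exactly its highest $v'$ values. Values in these two parts differ by at least $v-2v'+1>v/C$. The two parts thus share no colour, and one of them uses at most half of the colours.

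Repeat this $h=\lfloor\log_2\kappa\rfloor+1\le C/2$ times. Since $\theta^h\ge1/(4\kappa)$, the number of values never drops below $12\kappa\theta^h-2\ge1$. The final part is non-empty and uses at most $\kappa/2^h<1$ colours, a contradiction. ∎

**Lemma B.2.** *Under a valuation $p$, let $\pi$ be a finite path of deep configurations with spread at least $\Phi/s$. There are a configuration $(q,x)$ on $\pi$, a cycle $\lambda$ at $q$, and powers of two $\sigma\in[s,N]$ and $D$ such that*

1. *the depth of $(q,x)$ lies in $[\sigma,2\sigma)$, and $\sigma D\le8\Phi$;*
2. *$\lambda$ has spread at most $D$, and its slope has absolute value at least $D/(4C)$;*
3. *$|\lambda(p)|\le2\sigma/R\le\sigma/64$, and following $\lambda$ from $(q,x)$ keeps the depth at least $\sigma-\sigma/64$.*

*Proof.* The product of the spread and the least depth of $\pi$ is at least $\Phi$. Take a shortest subpath $\pi'$ with this property, and let $d_0\le N$ be its least depth. Colour each configuration $(q,x)$ of $\pi'$ by $(q,\lfloor xR/d_0\rfloor)$. The number of colours used is at most $2nN$. It is also at most $2nNR/d_0=\Phi/(12d_0)$.

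Apply Lemma B.1 to the slopes of the prefixes of $\pi'$. It gives a subpath $\pi''$ labelled by a cycle. This cycle has a slope $\Delta\ne0$, a spread $w\le C|\Delta|$, and an effect of absolute value below $d_0/R$.

Let $d_1\ge d_0$ be the least depth on $\pi''$, attained at $(q,x)$. Removing the last step of $\pi''$ gives a path shorter than $\pi'$. Hence $(w-1)d_1<\Phi$, and so $wd_1\le2\Phi$.

Choose powers of two with $\sigma\le d_1<2\sigma$ and $2w\le D<4w$. Since $s$ is a power of two and $d_1>s$, we have $\sigma\ge s$. Let $\lambda$ be the cycle of $\pi''$, rotated to start at $(q,x)$. Its effect is unchanged and its spread is at most $w+|\Delta|\le2w$. Followed from $(q,x)$, it visits configurations of $\pi''$ shifted by $0$ or by $\lambda(p)$. All three claims follow. ∎

### B.2 Resonant intervals

Let $\sigma\in[s,N]$ and $D\ge1$ be powers of two with $\sigma D\le8\Phi$. Partition the range into $\tilde O(ND/\sigma)$ integer intervals $P$ of diameter at most $\sigma/(64(D+n))$.

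A *class* is given by $\sigma$, $D$, such an interval $P$ with least element $p_0$, a sign, and a pair $(q,y)$. Here $y$ is a multiple of $\sigma/64$, and $(q,y)$ has depth in $[\sigma/2,3\sigma]$ under $p_0$. There are $O(n)$ such pairs for each $P$. The *members* of the class are the cycles $\mu$ at $q$ such that

- all prefixes of $\mu$ have slopes in $[-D,D]$;
- the slope of $\mu$ has the given sign and absolute value at least $D/(4C)$;
- $|\mu(p_0)|\le\sigma/32$;
- followed from $(q,y)$ under $p_0$, $\mu$ keeps the depth at least $\sigma/2$.

A graph search over triples (state, counter value, slope) finds the effects of all members in time $\tilde O(ND)$. For fixed $\sigma$ and $D$, the total time is
$$\tilde O(N^2D^2/\sigma)\le\tilde O(N^2\Phi^2/s^3)=\tilde O(K^7/R).$$

The effect of a member is a non-constant affine function and so has a real root. In each non-empty class, choose members $\mu_1$ and $\mu_2$ with the least and the greatest root. The resonant intervals of the class are the real solution sets of the inequalities
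$$|\mu_1(p)|\le8C\sigma/R,\qquad|\mu_2(p)|\le8C\sigma/R, \tag{3}$$
$$|i\mu_1(p)+j\mu_2(p)|\le s/R\qquad(i,j\ge0\text{ integers},\ 1\le i+j\le\sigma/s). \tag{4}$$

The two slopes have the same sign, so the slope in (4) has absolute value at least $(i+j)D/(4C)$. A class thus has $O((\sigma/s)^2)$ resonant intervals, of total length at most
$$\frac{128C^2\sigma}{RD}+\sum_{t=1}^{\sigma/s}(t+1)\frac{8Cs}{RDt}=\tilde O\Big(\frac{\sigma}{RD}\Big).$$
Sum over the $\tilde O(ND/\sigma)$ classes with given $\sigma$ and $D$. The total length is $\tilde O(N/R)$, and the number of intervals is $\tilde O(N\sigma D/s^2)\le\tilde O(K^2/R)$. There are $\tilde O(1)$ choices of $\sigma$ and $D$, which proves the quantitative claims of the theorem.

### B.3 Detours

Fix $p$ outside all resonant intervals. A *detour* at a deep configuration is a closed path from it that visits a shallow configuration, and in which every subpath of deep configurations has spread at most $2304\,nRK$.

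**Lemma B.3.** *The configuration $(q,x)$ of Lemma B.2 has a detour.*

*Proof.* Consider the class given by $\sigma$, $D$, the interval $P$ containing $p$, the sign of the slope of $\lambda$, and $(q,y)$, where $y$ is $x$ rounded down to a multiple of $\sigma/64$. By (1), passing between $(x,p)$ and $(y,p_0)$ changes depths by at most $\sigma/32$. It changes effects by at most $\sigma/64$. Hence this class exists and $\lambda$ is a member. Moreover, every member $\mu$ satisfies $|\mu(p)|\le\sigma/16$ and labels a path under $p$ from every counter value within $\sigma/4$ of $x$.

*Cycles in both directions.* The root of $\lambda$ is within $8C\sigma/(RD)$ of $p$, and it lies between the roots of $\mu_1$ and $\mu_2$. Since both inequalities in (3) fail, those two roots are further than $8C\sigma/(RD)$ from $p$. They therefore lie on opposite sides of $p$, and $\mu_1(p)$ and $\mu_2(p)$ have opposite signs. Rename the two cycles $\mu^+$ and $\mu^-$, with effects $a$ and $-b$ under $p$. Then
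$$\sigma/R\le a,b\le\sigma/16,\qquad\ell:=a+b\le\sigma/8.$$

For our fixed $p$, reflecting every counter range preserves depths and negates the effects of cycles. We may therefore assume that the depth of $(q,x)$ is $x+1$, so that $x<2\sigma$.

*A rotation next to the boundary.* The values from which $\mu^\pm$ labels a path form an interval containing $[x-\sigma/4,x]$. Let $x^\pm$ be its least element. From $x^\pm$, the cycle $\mu^\pm$ visits the counter value 0. Put
$$z=\max(x^+,x^--b),\qquad W^+=[z,z+b),\qquad W^-=[z+b,z+\ell).$$
Then $z+\ell\le x$, so $\mu^+$ can be followed from all of $W^+$ and $\mu^-$ from all of $W^-$. Doing so defines the rotation by $a$ modulo $\ell$ on $W=W^+\cup W^-$.

For at least one sign $\tau$, the left end of $W^\tau$ is $x^\tau$. A rotation step from any of the first $s$ points of $W^\tau$ then visits a shallow configuration. We claim that such a step occurs among any $T=R\sigma/s\ge R$ consecutive rotation steps.

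The same cycle is applied at most $R/8$ times in a row. This proves the claim if $W^\tau$ has at most $s$ points.

Otherwise, Dirichlet's approximation theorem gives coprime integers $t,u$ with $1\le t\le T$, $0\le u\le t$ and
$$|(t-u)a-ub|=|ta-u\ell|\le\ell/T\le s/(8R).$$
Since every inequality (4) fails, $t>\sigma/s$. Any $t$ consecutive points of an orbit lie within $s/(8R)$ of $t$ equally spaced points on the circle of length $\ell$. The spacing is $\ell/t<s/8$. The orbit points thus leave no gap longer than $s/2$, and one of them is among the first $s$ points of $W^\tau$. This proves the claim.

*The detour.* Starting from $x$, apply $\mu^-$ until the value lies in $W$. This takes at most $2R$ cycles. The rotation from there is periodic and visits every point of $W$ congruent to $x$ modulo $\gcd(a,b)$. Since $\ell\ge a$, one of these points is congruent to $x$ modulo $a$. Rotate for at least $T$ steps and stop at such a point. Then return to $x$ by at most $2R$ applications of $\mu^+$.

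This closed path visits a shallow configuration. A subpath of deep configurations overlaps at most $4R+T+1\le6T$ cycles, each of spread at most $2D$. Its spread is at most $12TD\le96\Phi R/s=2304\,nRK$. ∎

To finish the proof of Theorem 3.5, take an accepting run and insert a detour at each of its deep configurations that has one. The new run is accepting.

The inner part of an excursion of the new run either lies within one detour or consists of at most three pieces. These are a suffix of a detour, a subpath of the old run, and a prefix of a detour. No inner configuration of the middle piece has a detour. By Lemmas B.2 and B.3, applied to its finite subpaths, the middle piece has spread at most $\Phi/s+2$. The excursion therefore has spread at most
$$2\cdot2304\,nRK+24nK+4\le B.\qquad∎$$

## C Proofs of Lemmas 4.2–4.4

### C.1 Proof of Lemma 4.2

For each cell, search the graph of tuples (state, counter value under $p_0$, slope, flag), restricted as in the definition of a safe word. Its size is $\tilde O(NB)$. Reachability gives the sets $Z$, and accepting-cycle detection among the inner positions decides whether the cell is winning.

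Let $p$ be in the block and let $(q,x)$ satisfy $y\le x<y+s/8$. By (1) and (2), passing between $(x,p)$ and $(y,p_0)$ changes depths by at most $s/4$ along any word with prefix slopes in $[-B,B]$.

It follows that a safe word, followed under $p$ from a configuration of its cell, has positive depth at all inner positions. Every step of $\mathcal S_p$ that comes from a set $Z$ thus expands to a path with the same flag. Every configuration of a winning cell starts an accepting path. An accepting run of $\mathcal S_p$ therefore yields one of the PCS.

It also follows that every shallow configuration lies in a cell, and that every excursion of spread at most $B$ is labelled by a safe word. If a finite excursion leads from the cell $(q,y)$ to the cell $(q',y')$, then $|y+d+bu-y'|<s/8$, and so $|y+d-y'|\le s$. The excursion is then a step of $\mathcal S_p$. An infinite accepting excursion starts in a winning cell. The run provided by Theorem 3.5 thus yields an accepting run of $\mathcal S_p$. ∎

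### C.2 Proof of Lemma 4.3

We apply Bluestein's chirp transform [9] to sets. All the $Z_u$ lie in a common interval of fewer than $W=O(s)$ integers, so it suffices to compute them modulo $W$. In $(\mathbb Z/W\mathbb Z)\times\mathbb Z$, let
$$X=\Big\{\big(d-\tbinom b2,\,-b\big):(d,b)\in Z\Big\},\qquad Y=\Big\{\big(\tbinom j2,\,j\big):-B\le j<B+\delta\Big\},$$
where $\binom j2=j(j-1)/2$ for every integer $j$.

We have $\binom{b+u}2-\binom b2=bu+\binom u2$. So the elements of $X+Y$ with second coordinate $u$ have exactly the first coordinates $Z_u+\binom u2$. The sumset $X+Y$ is obtained from one convolution of arrays of size $O(s(B+\delta))$, which takes nearly linear time by fast multiplication. ∎

### C.3 Proof of Lemma 4.4

After increasing $s$ by a constant factor, translate the domain of each state $z$ to $[0,H_z]$ with $H_z<s$. Discard displacements outside $[-s,s]$. Define depth as for a PCS, and put $h=\lceil\log_2(2rs)\rceil$ and $\Lambda=6(h+1)$.

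Choose a *grid* in each domain as follows. From either end, take all points at distance at most $\Lambda$, and every $2^i$-th point at distances from $\Lambda2^i$ to $\Lambda2^{i+1}$, for $i\ge0$. There are $O(\Lambda\log s)$ grid points. A point of depth $t$ can be rounded to the grid in either direction by moving it at most $t/\Lambda$. A *grid interval* is an interval with both ends in the grid.

**Facts.** The algorithm derives two kinds of facts, in which $J$ is a grid interval of $z$.

- The fact $(z,J,z',d,f)$ states that, for every $x\in J$ with $x+d\in[0,H_{z'}]$, there is a non-empty path with flag $f$ from $(z,x)$ to $(z',x+d)$.
- The fact $(z,J,\infty)$ states that every $(z,x)$ with $x\in J$ starts an accepting path.

Start with the facts $(z,[0,H_z],z',d,f)$ for $d\in S(z,z',f)$. In each round, apply the following sound rules in all possible ways. In the first two, $J''$ is any grid interval contained in $J\cap(J'-d)$.

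1. From $(z,J,z',d,f)$ and $(z',J',z'',d',f')$ with $|d+d'|\le s$, derive $(z,J'',z'',d+d',\max(f,f'))$.
2. From $(z,J,z',d,f)$ and $(z',J',\infty)$, derive $(z,J'',\infty)$.
3. From $(z,J,z,0,1)$, derive $(z,J,\infty)$.

Fix the states, flags and grid intervals in rule 1. The condition $J''+d\subseteq J'$ restricts $d$ to an interval, so all conclusions are found by one sumset computation. A round therefore takes time $s(r\log s)^{O(1)}$.

**Completeness.** A fact *covers* a finite path from $(z,x)$ to $(z',x+d)$ with flag $f$ if it has the form $(z,J,z',d,f)$ with $x\in J$. It covers an accepting infinite path from $(z,x)$ if it has the form $(z,J,\infty)$ with $x\in J$. The cover has *margin* $\mu$ if $J$ contains all points of the domain within $\mu$ of $x$.

A *$\sigma$-path* is a non-empty finite path or an accepting infinite path that starts at depth at most $2\sigma$ and has all inner depths greater than $\sigma$. We show, for decreasing powers of two $\sigma\ge1/2$, that every $\sigma$-path is covered with margin $\sigma/2$. Each halving of $\sigma$ uses $h+2$ further rounds.

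For $\sigma\ge s$, such a path is a single step and is covered initially.

For the induction step, cut a $\sigma$-path at its inner configurations of depth at most $2\sigma$. The pieces are $2\sigma$-paths and so are covered with margin $\sigma$.

Suppose that two consecutive groups of pieces are covered with margin $\mu\in[3\sigma/\Lambda,\sigma]$, by facts with intervals $J$ and $J'$. Let the first group lead from $x$ to $x+d$. The configuration between the groups has depth greater than $\sigma$, so $J'$ contains all integers within $\mu$ of $x+d$. Hence $J\cap(J'-d)$ contains all domain points within $\mu$ of $x$. These points have depth at most $3\sigma$. Rounding inwards to the grid, rule 1 or rule 2 covers the concatenation with margin $\mu-3\sigma/\Lambda$.

For a finite path, delete the part between any two starts of pieces that have the same configuration and the same flag accumulated so far. This leaves at most $2rs$ pieces and preserves the endpoints and the flag. Combining the pieces in a balanced tree takes $h$ rounds and loses at most $3h\sigma/\Lambda$ of margin.

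For an infinite path with finitely many cuts, the last piece is already covered. With infinitely many cuts, some cut configuration recurs with an accepting step in between. That closed subpath is covered in $h$ rounds, and rule 3 applies to it. In both cases the finite prefix, if there is one, is attached by rule 2. The total loss is at most $3(h+1)\sigma/\Lambda=\sigma/2$, which completes the induction.

The initial configuration has depth 1, so every accepting run is a $\frac12$-path. After $O(h\log s)$ rounds, the fact $(z_0,\{0\},\infty)$ for the initial state $z_0$ has thus been derived if and only if an accepting run exists. ∎

## D Proof of Theorem 5.1

Fix the valuation. Form the product and bound the clocks as in the first step of Appendix A, using a separate bound $\tilde O(1)$ for the small clocks. Add one more small clock that must be reset whenever it equals 1, and call these resets *ticks*.

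Consider the graph whose nodes are the clock regions [3] at ticks, together with the location. Write a node as $(c,f)$. Here $c\in[0,M]^k$ lists the integer parts of the $k$ main clocks. The component $f$ holds the location, the integer parts of the small clocks, and the order of all fractional parts, including which are zero. It has $\tilde O(1)$ values.

An edge represents one time unit, and it is accepting if it can be realised using an accepting edge of the automaton. Accepting paths from the initial node correspond to non-Zeno accepting runs.

An edge sets the coordinates of the main clocks that it resets to 0 or 1, and increments the others. Call this information its *pattern*. Call the edge *quiet* if it resets no main clock.

Split $[0,M]$ into $\tilde O(1)$ intervals such that $0$, $1$, and $e-1$ and $e$ for every guard bound $e$, are singletons. Products of these intervals are *boxes*. During one time unit, and until it is reset, the $i$-th clock stays in $[c_i,c_i+2)$. The existence of an edge therefore depends only on the box of its source, its pattern and its two $f$-components, and it can be decided in time $\tilde O(1)$. By matrix powering, the same time suffices to find the possible changes of $f$, with acceptance flags, along any given number $t\le M+1$ of quiet edges starting in one box.

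Call a node *key* if some coordinate of $c$ is the left end of its interval. There are $\tilde O(N^{k-1})$ key nodes. They include the initial node, the targets of non-quiet edges, and the targets of quiet edges that leave a box.

For a key node $(c,f)$ in a box $\beta$, let $T$ be least with $c+(T,\dots,T)\notin\beta$. A path from this node does one of two things.

- It takes $T$ quiet edges. We represent this by direct edges between key nodes.
- It takes fewer than $T$ quiet edges and then an edge with a non-quiet pattern $\rho$.

For the second case, introduce auxiliary nodes $(\beta,\rho,j,\bar c,f)$, where $\bar c$ lists only the at most $k-1$ coordinates that $\rho$ does not reset. Such a node stands for fewer than $2^j$ quiet edges from $\beta$, followed by an edge from $\beta$ with pattern $\rho$. For $j>0$ it leads to nodes with index $j-1$, after either $0$ or $2^{j-1}$ quiet edges. For $j=0$ it takes the edge with pattern $\rho$ and reaches a key node.

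Partition $[0,T)$ into $O(\log M)$ intervals $[t,t+2^j)$. For each, link the key node to the auxiliary nodes of index $j$ reached after $t$ quiet edges. Every new edge inherits the acceptance flag of the edges it represents.

The resulting graph has size $\tilde O(N^{k-1})$ and has an accepting path exactly when the original graph does. This can be checked in linear time. ∎

## E Proof of Theorem 5.3

Take a branching program with $\nu$ variables and $L\ge\nu$ nodes. Let $g$ be a large constant and put $G=2ge$, which is an integer. Split the variables into $G$ *groups*, each with a value in $[0,V)$, where $V=2^{\lceil\nu/G\rceil}$.

We construct a PTA in which *bad* is reachable under some valuation if and only if the program is satisfiable. It has
$$n\le V^{O(1)}L^{O_g(1)},\qquad N\le V^{2g+4}L^{O_g(1)},$$
where the exponent $O(1)$ does not depend on $g$, and it is constructed in time polynomial in $n$. An unguarded loop at *bad* extends every run reaching it to a non-Zeno run.

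We may assume $\varepsilon<e$. An $\tilde O(N^{e-\varepsilon})$ algorithm then decides satisfiability in time $V^{G-2g\varepsilon+O(1)}L^{O_g(1)}$. For large $g$ this is at most $2^{(1-1/G)\nu}L^{O_g(1)}$, contradicting Hypothesis 5.2.

**Counters.** As in [15], $k$ clocks simulate $k-1$ counters with values in $[-M,M]$. A reference clock marks rounds of length $2M$. At the start of a round, a counter value $c$ is stored as the clock value $c+M$, and it can be compared with constants there.

To add an affine expression $a$, reset the clock exactly once in the round, when it equals $2M-a$. This is possible exactly when $c+a\in[-M,M]$, and it leaves the clock at $c+a+M$ at the end of the round. A first round sets all counters to 0. We choose $M\le V^{2g+4}L^{O_g(1)}$ to exceed all counter values and parameter bounds used below. Then $N=O(M)$.

**Evaluating the program.** The automaton goes through the nodes of the branching program in topological order and remembers the current node of the computation. At every non-sink node it reads the group containing the tested variable, and it uses the result if this node is the current one. Group $j$ is thus read a fixed number $\lambda_j$ of times, with $\sum_j\lambda_j\le L$.

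The automaton enters *bad* if the program accepts and all counters are zero. It remains to store the groups so that every assignment is available and all reads of a group agree.

**Groups in counters.** We use the convexity idea of Behrend [7], as in [1]. Let a counter hold groups $0,\dots,h-1$. Put $E=LV$ and
$$\mathrm{code}_j(a)=aE^j+a^2E^h.$$
Initially, guess each $a_j\in[0,V)$ in turn and subtract $\lambda_j\,\mathrm{code}_j(a_j)$. The $i$-th read of group $j$ guesses its result $a_{ji}\in[0,V)$ and adds $\mathrm{code}_j(a_{ji})$. The absolute value of the counter never exceeds $2LV^2E^h$.

The final value is $\sum_{j\le h}e_jE^j$, where
$$e_j=\sum_i(a_{ji}-a_j)\quad(j<h),\qquad e_h=\sum_{j<h}\sum_i(a_{ji}^2-a_j^2).$$
Since $|e_j|<E$ for $j<h$, this value is zero only if all the $e_j$ vanish. In that case
$$\sum_{j<h}\sum_i(a_{ji}-a_j)^2=e_h-2\sum_{j<h}a_je_j=0,$$
so all reads agree. Conversely, reads that all return $a_j$ leave the counter at zero.

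Storing $2g$ groups in each counter proves (a).

**Groups in parameters, with a small clock.** By Bertrand's postulate, choose primes $r_j\in(2^{j-1}V,2^jV]$ for $1\le j\le2g$. A parameter $p\in[0,r_1\cdots r_{2g})$ stores $2g$ groups as its residues modulo the $r_j$. By the Chinese remainder theorem, all tuples of values occur.

To read a residue, perform a round that adds 0 to every counter. Reset the small clock at the start and whenever it equals 1, and count the latter resets modulo $r_j$ in the location, as in [14]. Stop counting when the reference clock equals $p$ and the small clock equals 0. Block if the result is at least $V$.

With $2g$ groups in each counter and each parameter, this proves (c).

**Groups in parameters, without a small clock.** Let the first counter hold only $g$ groups, and every other counter $2g$. We use the free room in the first counter to read $2g$ groups from each parameter. The total is $g+2g(k-2)+2gm=G$, as (b) requires. Put
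$$\Pi=r_1\cdots r_g,\qquad S=\max\big(2LV^2E^g,\,(V+1)\Pi\big),\qquad W=8S^2.$$
Then $W\le V^{2g+4}L^{O_g(1)}$, and the data in the first counter stay in $[-S,S]$.

Each parameter $p$ ranges over $[0,W)$. A *rotation step* on $[-W/2,W/2)$ adds $p$, and then subtracts $W$ if the result is at least $W/2$. Call this subtraction a *wrap*. The step and its inverse can both be performed on the first counter.

Before any data are stored, the automaton tests each parameter. It rotates from 0 until the value first returns to $[-3S,3S]$, requires that value to lie in $[-S,S]$, and rotates back to 0. If the test succeeds, let $t(p)$ and $u(p)$ be the numbers of steps and wraps on the way out.

Now start from any $c\in[-S,S]$. The rotation stays outside $[-2S,2S]$ for steps $1,\dots,t(p)-1$. It returns to this interval at step $t(p)$, with value $c+t(p)p-u(p)W$, and hence after $u(p)$ wraps. Rotating backwards until the first return to $[-2S,2S]$ restores $c$. The automaton can therefore count $t(p)$ or $u(p)$ modulo any $r_j$ without changing the data.

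The $2g$ groups stored in $p$ are $(t(p)\bmod r_j)-1$ and $u(p)\bmod r_j$ for $j\le g$. The run blocks if a value read lies outside $[0,V)$.

It remains to show that every tuple of group values occurs. Choose $t\in(V\Pi,(V+1)\Pi]$ with the required non-zero residues, so that $\gcd(t,\Pi)=1$. The required residues of $u$ are attained by $V$ numbers $u_0+i\Pi<t$, where $0\le u_0<\Pi$ and $0\le i<V$.

If $t$ has $\omega$ distinct prime factors, inclusion–exclusion shows that at least $V2^{-\omega}-2^\omega$ of these numbers are coprime to $t$. By the divisor bound, $2^\omega=t^{o(1)}=V^{o(1)}$. So a coprime $u$ exists once $\nu$ exceeds a constant, and smaller instances are solved directly.

Put $p=\lfloor uW/t\rfloor$. For $0<j<t$, the distance from $jp$ to the multiples of $W$ is at least $W/t-j\ge7S$. Moreover, $|tp-uW|<t\le S$. Thus $p$ passes the test with $t(p)=t$ and $u(p)=u$. This proves (b). ∎
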